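\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{problem}{Problem formulation}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Af}{\mathbb{A}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
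\newcommand{\be}{\mathbf{e}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bbe}{\boldsymbol{\beta}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\val}{val}

\title{On the undecidability of complete and observable real polynomial
realizations of input-output equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We call a real realization of an input-output equation complete if it reproduces almost all real solutions of the equation. We prove that no algorithm decides whether an input-output equation with rational coefficients has a complete realization by a real polynomial system. This holds already for a one-parameter family of equations of fixed order, all of which have a real polynomial realization and an observable real rational one. The geometric reason is that no algorithm decides whether a set given by one strict polynomial inequality is a polynomial image of a Euclidean space. In particular, Gamboa's problem of characterizing such images has no algorithmic solution. We also prove that the existence of an observable real polynomial realization is undecidable, even for equations that have an observable complex polynomial realization. Finally, we reduce Hilbert's tenth problem over $\QQ$ to polynomial realizability over $\QQ$.
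\end{abstract}

\noindent\textbf{keywords}
algebraic differential equations, polynomial dynamical systems, real realizations, observability, polynomial images, undecidability

\section{Introduction}

Consider a system in state space form
\begin{equation}\label{eq-system}
\Sigma=\begin{cases}\bx'=\mathbf{p}(u,\bx),\\ y=q(u,\bx),\end{cases}
\end{equation}
with states $\bx$, one input $u$, one output $y$, and rational right hand sides. Eliminating the states gives an algebraic differential equation between $u$ and $y$, the \emph{input-output equation} (IO-equation) of $\Sigma$. The \emph{realization problem} asks for the way back, from the equation to a system.

Forsman~\cite{forsman} and Pavlov and Pogudin~\cite{pp} related this problem to parametrizations of the hypersurface defined by the equation. Falkensteiner, Pavlov and Sendra~\cite{fps} added two requirements that matter in applications: the system should be observable, and it should be real. For first order equations they compute a complex observable realization and decide from it whether a real, or a real observable, realization exists. They obtain partial results in order two, where the underlying question on real surfaces has since been settled in~\cite{clop}. Realizations with \emph{polynomial} right hand sides are singled out in~\cite[Remark 2.15]{fps} and left aside. They form a classical class in realization theory~\cite{sontag,bart}, which contains all mass-action models. In this paper we study the real and the observable realization problem for this class.

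A real realization in the sense of~\cite{fps} need not explain the real data that the equation describes. For instance, $x'=x$, $y=x^2$ realizes $y'=2y$ but has no negative output. We call a real realization \emph{complete} if almost every real solution of the equation is one of its outputs. Observable real realizations are complete, but a complete realization may have any number of redundant states. Our results are as follows.
\begin{enumerate}
\item The existence of a complete real polynomial realization is undecidable (Theorem~\ref{thm-complete}).
\item The existence of an observable real polynomial realization is undecidable, even if a complete one is known to exist (Theorem~\ref{thm-observable}).
\item Hilbert's tenth problem over $\QQ$ reduces to the existence of a polynomial realization over $\QQ$ (Theorem~\ref{thm-Q}). The former problem is undecidable according to the recent preprint~\cite{oai}, on which none of our proofs depends.
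\end{enumerate}
In the first two results the equations have a fixed order. Each of them has an observable rational realization over $\QQ$ and an observable polynomial realization over $\CC$. So the difficulty does not come from deciding rationality or unirationality of a hypersurface. It lies in the passage from complex to real coefficients, which~\cite[Algorithm 2]{fps} carries out for rational systems of order one.

The first result comes from a theorem in real algebraic geometry. In 1990 Gamboa asked for a characterization of the semialgebraic sets that are images of polynomial maps $\RR^N\to\RR^d$; see~\cite{fg1}. Answers are known for one-dimensional sets~\cite{fer1} and for convex polyhedra~\cite{fgu}, and there are necessary conditions in general~\cite{fg1,fg2}. The analogous question for Nash maps has a complete geometric answer~\cite{fer2}. We prove that the property of being a polynomial image is undecidable (Theorem~\ref{thm-image}), so that no characterization can be effective. To our knowledge, no undecidability result was available for this problem or for the realization problems above.

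Several of our tools are adapted from earlier work. We represent integers by points of a twisted elliptic curve, following Denef~\cite{denef}. We control these points under base change, in the spirit of Moret-Bailly~\cite{mb}, and we make equations homogeneous by a version of a trick of R.~Robinson (see~\cite{smor}). Taking limits of images of lines is the method behind Jelonek's theorem on non-proper polynomial maps~\cite{jel,jl}, which was applied to polynomial images in~\cite{fg2}. Koll\'ar~\cite[Section 5]{kollar} confines specializations of points and rational curves to a prescribed intersection of quadrics by means of an anisotropic form, and we use this idea in both main constructions. What we add are sets and varieties for which the resulting obstruction is the only one: a single common zero of the quadrics yields the whole polynomial parametrization.

Section~\ref{sec-prelim} fixes notation and translates realizations into parametrizations. Section~\ref{sec-dioph} encodes a recursively enumerable set by quadratic forms. Observable realizations are treated in Section~\ref{sec-obs}. Section~\ref{sec-real} deals with polynomial images, complete realizations and realizations over $\QQ$.

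\section{Preliminaries}\label{sec-prelim}

\subsection{Basics on Real Algebraic Geometry}

Tuples are written in bold, and $|\cdot|$ is the Euclidean norm. Topological terms refer to the Euclidean topology unless we say otherwise. By a \emph{hypersurface} we mean the zero set $W\subset\Af^n$ of an absolutely irreducible polynomial $G$ over $\QQ$. We write $W_{\rm reg}(\RR)$ for the set of its real points at which $\nabla G\neq0$. Every nonempty open subset of $W_{\rm reg}(\RR)$ is Zariski dense in $W$.

\begin{definition}
A \emph{parametrization} of $W$ over a field $\KK\subseteq\CC$ is a rational map $\Psi\colon\Af^N\dashrightarrow W$ over $\KK$ with Zariski dense image, where $N$ is arbitrary. It is \emph{polynomial} if its components are polynomials, and \emph{proper} if it is birational. A real parametrization is \emph{complete} if the closure of $\Psi(\RR^N)$ contains $W_{\rm reg}(\RR)$.
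\end{definition}

A proper real parametrization is a bijection between the real points of Zariski open subsets, so it is complete. Besides the Tarski--Seidenberg theorem, we use the following known results.

\begin{theorem}[{\cite[Theorems 2.7.2 and 6.5.1]{bcr}}]\label{thm-basic}
For $M\geq1$, every open semialgebraic subset of $\RR^M$ is a finite union of sets of the form $\{g_1>0,\ldots,g_M>0\}$ with real polynomials $g_j$.
\end{theorem}

\begin{theorem}\label{thm-sos}
Let $g\in\KK(x_1,\ldots,x_N)$ be nonnegative at all real points where it is defined. If $\KK=\RR$, then $g$ is a sum of $2^N$ squares in this field~\cite{pfister}. If $\KK=\QQ$ and $N\geq2$, then it is a sum of $2^{N+1}$ squares (Artin's theorem together with~\cite{jannsen}).
\end{theorem}

The case $\KK=\QQ$ is needed only for Theorem~\ref{thm-Q}.

\subsection{Input-Output Equations and Polynomial Realizations}

Let $F\in\QQ[u,\ldots,u^{(n)},y,\ldots,y^{(n)}]$ be absolutely irreducible and of order $n$ w.r.t.\ $y$. Put $\bu=(u,\ldots,u^{(n)})$ and let $Z(F)\subset\Af^{2n+2}$ be the zero set of $F$. For a system~\eqref{eq-system} with any number of states, let $\mathcal{L}=\sum_ip_i\partial_{x_i}+\sum_ju^{(j+1)}\partial_{u^{(j)}}$ be the Lie derivative, and consider the map
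\[
\mathbf{J}_\Sigma\colon(\bx,\bu)\longmapsto\bigl(\bu,\,q,\mathcal{L}(q),\ldots,\mathcal{L}^n(q)\bigr).
\]

\begin{definition}
The system $\Sigma$ is a \emph{realization} of $F$ if $\mathbf{J}_\Sigma$ is a parametrization of $Z(F)$. It is \emph{polynomial} if $\mathbf{p}$ and $q$ are polynomials, and \emph{real} if their coefficients are real. It is \emph{observable} if $\mathbf{J}_\Sigma$ is proper. A real realization is \emph{complete} if $\mathbf{J}_\Sigma$ is complete.
\end{definition}

For realizations and observability this agrees with~\cite[Lemma 3.1]{pp} and~\cite[Definition 3.3]{fps}.

\begin{remark}
The real image of $\mathbf{J}_\Sigma$ is semialgebraic. Hence $\Sigma$ is complete exactly when this image contains all real points of $Z(F)$ outside a proper algebraic subset. We may enlarge this subset so that it contains the zeros of $\partial F/\partial y^{(n)}$. By uniqueness for initial value problems, every germ of a real analytic solution $(u,y)$ of $F=0$ whose $n$-jet lies outside this subset is then produced by a real initial state of $\Sigma$. This is the meaning of ``almost all real solutions''.
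\end{remark}

\begin{lemma}\label{lem-transfer}
From a hypersurface $W=\{G=0\}\subset\Af^n$ one can compute an absolutely irreducible IO-equation $F_W$ of order $n$, depending linearly on $G$, with the following properties.
\begin{enumerate}
\item A parametrization of $W$ over $\KK$ gives a realization of $F_W$ over $\KK$. If the parametrization is polynomial, proper or complete, then the realization is polynomial, observable or complete, respectively.
\item A polynomial realization of $F_W$ over $\KK$ gives a polynomial parametrization $\Psi$ of $W$ over $\KK$. If the realization is complete, so is $\Psi$. If it is observable, then $\Psi$ has a rational right inverse over $\KK$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bw=(w_0,\ldots,w_{n-1})$ be the coordinates of $\Af^n$ and put
\[
Y(\tau,\bw)=\sum_{i<n}w_i\frac{\tau^i}{i!}+\frac{\tau^{n+1}}{(n+1)!},\qquad y_j=\partial_\tau^jY\quad(0\leq j\leq n).
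\]
Then $y_n=\tau$, and $(\tau,\bw)\mapsto(y_0,\ldots,y_n)$ is a triangular polynomial automorphism. Write $G(\bw)=F_0(y_0,\ldots,y_n)$. The polynomial $F_0$ is annihilated by $\partial_\tau=\sum_{j<n}y_{j+1}\partial_{y_j}+\partial_{y_n}$. If its last variable were $y_j$ with $j<n$, then $y_{j+1}$ would occur in $\partial_\tau F_0$. So $F_0$ involves $y_n$. We set
\[
F_W=F_0(y-u,\ldots,y^{(n)}-u^{(n)}).
\]
In the coordinates $(\bu,\tau,\bw)$ we have $Z(F_W)=\Af^{n+2}\times W$.

For a parametrization $\Psi(x_1,\ldots,x_N)$ of $W$, take the system
\[
x_0'=1,\qquad x_1'=\cdots=x_N'=0,\qquad y=u+Y(x_0,\Psi(x_1,\ldots,x_N)).
\]
Its map $\mathbf{J}_\Sigma$ is $\mathrm{id}\times\Psi$, which proves (1). For (2), let $\Psi$ be $\mathbf{J}_\Sigma$ followed by the projection to $W$. If $\mathbf{J}_\Sigma$ is birational, then its inverse is defined over $\KK$. Restricting the inverse to $\{\bc\}\times W$ for a general $\bc\in\QQ^{n+2}$ gives a right inverse of $\Psi$.
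\end{proof}

\section{Diophantine sets and quadratic forms}\label{sec-dioph}

From now on we fix a recursively enumerable set $A\subset\NN$ that is not recursive. By the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{mat}, there is $D\in\ZZ[a,c_1,\ldots,c_l]$ such that $a\in\NN$ belongs to $A$ if and only if $D(a,\bc)=0$ has an integer solution. After replacing each unknown by a difference of two unknowns, we may assume that for $a\in A$ there is a solution with all $c_i\neq0$.

We will express the condition $a\in A$ by quadratic forms over $\RR(s)$. The curves that we later extract from a polynomial map are not parametrized by $s$, so the encoding has to survive a substitution for $s$. This is the purpose of the first lemma.

Let $f(s)=s^3+s+1$, and let $E$ be the elliptic curve $v^2=f(s)$. Its $j$-invariant $6912/31$ is not an algebraic integer, so $\mathrm{End}(E_\CC)=\ZZ$.

\begin{lemma}\label{lem-rigid}
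Let $\lambda\in\CC$ be transcendental, let $b\in\CC[\sigma]$ be nonconstant, and put $s=b^3+\lambda$. If $X,Y\in\CC(\sigma)$ satisfy $f(s)Y^2=f(X)$, then $X,Y\in\CC(s)$.
\end{lemma}

\begin{proof}
The surface $f(s)Y^2=f(X)$ is birational to $(E\times E)/\{\pm1\}$, hence to a K3 surface, and so it is not uniruled. The coefficients of $s,X,Y\in\CC(\sigma)$ generate the function field of a variety $T$ over $\overline{\QQ}$. Thus $(s,X,Y)$ defines a rational map from $T\times\Af^1$ to the surface which is nonconstant along $\Af^1$. This map cannot be dominant, so $\overline{\QQ}(s,X,Y)$ is the function field of a curve. The curve has genus zero by L\"uroth's theorem over $\CC$. Therefore $\overline{\QQ}(s,X,Y)=\overline{\QQ}(\rho)$ for some nonconstant $\rho\in\CC(\sigma)$, and $s=\psi(\rho)$ for a rational function $\psi$ over $\overline{\QQ}$ of degree $e\geq1$.

Since $\lambda$ is transcendental, $\psi-\lambda$ has $e$ simple zeros. So $b^3=\psi(\rho)-\lambda$ defines a cyclic cubic extension of $\CC(\rho)$ that is branched at these zeros. The extension lies in $\CC(\sigma)$ and thus has genus zero. By the Riemann--Hurwitz formula it has exactly two branch points, whence $e\leq2$. If $e=2$, then a pole of $\psi$ has order $1$ or $2$ and is a third branch point. Hence $e=1$.
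\end{proof}

The next lemma is Denef's observation~\cite{denef}.

\begin{lemma}\label{lem-denef}
Let $X,Y,Z\in\CC(s)$ satisfy $f(s)Y^2=f(X)$ and $sYZ=X$. If $Z(\infty)$ is finite, then it is an integer. Every nonzero integer is the value $Z(\infty)$ of a solution in $\QQ(s)$.
\end{lemma}

\begin{proof}
We have $Y\neq0$ because $f(0)\neq0$. The map $(s,v)\mapsto(X,vY)$ is a nonconstant morphism $E\to E$ that commutes with negation. So it has the form $P\mapsto cP+T$ with $0\neq c\in\ZZ$ and $2T=0$. Conversely, every multiplication map $P\mapsto cP$ with $c\neq0$ has this shape with $X,Y\in\QQ(s)$.

The function $\pi=s/v$ is a local parameter at the origin of $E$, and $Z=\pi(cP+T)/\pi(P)$. If $T=0$, this quotient tends to $c$ as $P$ tends to the origin. If $T\neq0$, then $\pi$ has a pole at $T$ and the quotient tends to infinity.
\end{proof}

\begin{lemma}\label{lem-pell}
For every $g\in\RR(s)$ there are $\gamma_1,\gamma_2\in\RR(s)$ such that $\gamma_1^2-(1+s^4)\gamma_2^2=1$ and $\gamma_1^2-g$ is nonnegative on $\RR$.
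\end{lemma}

\begin{proof}
The function $\delta=\sqrt{1+s^4}/(1+s^2)$ is positive and analytic on the circle $\mathbb{P}^1(\RR)$. Let $P\subset\mathbb{P}^1(\RR)$ consist of $\infty$ and the real poles of $g$. For $p\in P$ let $\pi_p$ be the product over $p'\in P\setminus\{p\}$ of the functions $(s-p')^2/(1+s^2)$, where the factor for $p'=\infty$ is $1/(1+s^2)$. Then
\[
\mu=\sum_{p\in P}\delta(p)\pi_p\Big/\sum_{p\in P}\pi_p\ \in\RR(s)
\]
is finite and positive on the circle and agrees with $\delta$ on $P$.

The element $\epsilon=(\mu+\delta)/(\mu-\delta)$ of $\RR(s)(\sqrt{1+s^4})$ has norm one. It has a pole at every point of $P$, and $\min|\epsilon|>1$ on the circle. Hence $\epsilon^{2k}\geq4g$ on the circle for large $k$. Write $\epsilon^k=\gamma_1+\gamma_2\sqrt{1+s^4}$. Then $\gamma_1=(\epsilon^k+\epsilon^{-k})/2$, and so $\gamma_1^2\geq\epsilon^{2k}/4\geq g$.
\end{proof}

By a \emph{zero} of a system of quadratic forms we always mean a common zero different from the zero vector.

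\begin{proposition}\label{prop-quadrics}
There are quadratic forms $Q_1(s;\bz),\ldots,Q_r(s;\bz)$ in $m$ variables $\bz$, with coefficients in $\ZZ[a,s]$, that have the following properties for $a\in\NN$.
\begin{enumerate}
\item If $a\in A$, they have a zero $\bxi\in\RR[s]^m$ such that $\bxi(s)\neq0$ for all $s\in\RR$.
\item If $a\notin A$, then for every transcendental $\lambda\in\RR$ and every nonconstant $b\in\RR[\sigma]$ the forms $Q_i(b^3+\lambda;\bz)$ have no zero over $\RR(\sigma)$. In particular, the $Q_i$ have no zero over $\RR(s)$.
\end{enumerate}
One of the forms is nonzero and independent of $a$ and $s$.
\end{proposition}

\begin{proof}
Write $\Delta=\sum_{i=1}^l(Z_i-c_i)^2$ and consider the following system in the unknowns $c_i,e_i,X_i,Y_i,Z_i,r_1,r_2$:
\begin{equation}\label{eq-dioph}
\begin{aligned}
&e_i^2=1+c_i^4\quad(0\leq i\leq l),\qquad D(a,c_1,\ldots,c_l)=0,\\
&f(s)Y_i^2=f(X_i),\quad sY_iZ_i=X_i\quad(1\leq i\leq l),\\
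&c_0(1+\Delta)-s^2\Delta=r_1^2+r_2^2.
\end{aligned}
\end{equation}

Let $a\in A$. Choose nonzero integers $c_1,\ldots,c_l$ with $D(a,\bc)=0$, and use Lemma~\ref{lem-denef} to choose $X_i,Y_i,Z_i$ with $Z_i(\infty)=c_i$. Then $\Delta=O(s^{-2})$ at infinity, so $s^2\Delta/(1+\Delta)$ is bounded on $\RR$. If $c_0\in\RR$ is an upper bound, then the left side of the last equation is nonnegative and hence a sum of two squares. So~\eqref{eq-dioph} is solvable in $\RR(s)$.

Conversely, suppose that~\eqref{eq-dioph} is solvable in $\RR(\sigma)$, with $s=b^3+\lambda$ as in~(2). The curve $e^2=1+c^4$ has genus one, so all $c_i$ are real constants. The last equation gives $s^2\Delta\leq c_0(1+\Delta)$. Hence $\Delta\to0$ and $Z_i\to c_i$ as $\sigma\to\infty$. Lemmas~\ref{lem-rigid} and~\ref{lem-denef} show that $c_1,\ldots,c_l$ are integers. Thus $a\in A$.

It remains to pass to forms. Introducing unknowns for products, we rewrite~\eqref{eq-dioph} as a system of degree at most two in unknowns $w_1,\ldots,w_k$. We make each equation homogeneous of degree two with a new unknown $w_0$, and we add the equations
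\begin{equation}\label{eq-robinson}
w_0^2=\gamma_1^2-(1+s^4)\gamma_2^2,\qquad \gamma_1^2=w_1^2+\cdots+w_k^2+\gamma_3^2+\gamma_4^2.
\end{equation}
This gives the forms $Q_i$. By Lemma~\ref{lem-pell}, a solution of~\eqref{eq-dioph} in $\RR(s)$ extends to a zero with $w_0=1$. Scaling it to a vector of coprime polynomials gives~(1). In~(2), the element $1+s^4$ is not a square in $\RR(\sigma)$. So if $w_0=0$, then~\eqref{eq-robinson} forces all unknowns to vanish. A zero therefore has $w_0\neq0$ and yields a solution of~\eqref{eq-dioph}.
\end{proof}

\section{Observable realizations}\label{sec-obs}

\begin{problem}
Given an IO-equation over $\QQ$ that has an observable polynomial realization over $\CC$, decide whether it has one over $\RR$.
\end{problem}

Fix $a\in\NN$. In this section only, we enlarge the system of Proposition~\ref{prop-quadrics} by five new variables and the forms
\[
e_0e_2-e_1^2,\qquad e_1e_2-se_0^2,\qquad e_2^2-se_0e_1,\qquad e_3^2+e_4^2.
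\]
We keep the notation $Q_1,\ldots,Q_r$ and $m$. The first three new forms vanish only if $(e_0,e_1,e_2)$ is zero or proportional to $(1,\chi,\chi^2)$ with $\chi^3=s$. So the enlarged system always has zeros over $\CC(s)$ and over $\RR(\sqrt[3]{s})$, and it has a zero over $\RR(s)$ if and only if $a\in A$.

Take new variables $\bbe=(\beta_0,\ldots,\beta_r)$ and tuples $\bz_1,\ldots,\bz_r$ of $m$ variables each. Let $\ell$ be the linear form with coefficients $1,\beta_0,\ldots,\beta_0^{m-1}$. In the field $\LL=\QQ(s,\bbe,\bz_1,\ldots,\bz_r)$ define
\begin{equation}\label{eq-eta}
h=s\beta_0\cdots\beta_r-1,\qquad
q_i=1+\sum_{j=1}^r\beta_jQ_i(s;\bz_j),\qquad
\eta_i=\frac{\ell(\bz_i)}{h\,q_i}\qquad(1\leq i\leq r).
\end{equation}

\begin{lemma}\label{lem-linear}
Suppose that the $Q_i$ have a zero $\bxi$ over a field $K\supseteq\QQ(s)$. Then $\eta_1,\ldots,\eta_r$ are algebraically independent over $K(\bbe)$, and $K(\bbe,\bz_1,\ldots,\bz_r)$ is purely transcendental over $K(\bbe,\bet)$.
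\end{lemma}

\begin{proof}
We have $\ell(\bxi)\neq0$ because $\beta_0$ is transcendental over $K$. Make the linear change of variables $\bz_j=\mu_j\bxi+\bw_j$ with $\bw_j\in\ker\ell$. Since $Q_i(s;\bxi)=0$, each $q_i$ has degree at most one in $\boldsymbol{\mu}$. It is nonzero at $\boldsymbol{\mu}=0$. The relations
\[
h\,\eta_i\,q_i=\mu_i\,\ell(\bxi)\qquad(1\leq i\leq r)
\]
show that the Jacobian of $\bet$ w.r.t.\ $\boldsymbol{\mu}$ is diagonal and invertible at $\boldsymbol{\mu}=0$. So the $\eta_i$ are algebraically independent over $K(\bbe,\bw_1,\ldots,\bw_r)$. The same relations form a linear system for $\boldsymbol{\mu}$, whose determinant is a polynomial in $\bet$ that does not vanish at $\bet=0$. Hence the $\mu_j$ lie in $K(\bbe,\bw_1,\ldots,\bw_r,\bet)$.
\end{proof}

Taking $K=\CC(s)$, we see that $s,\bbe,\bet$ are algebraically independent. By the primitive element theorem, $\LL=\QQ(s,\bbe,\bet,\zeta_1,\ldots,\zeta_k)$ with $k=rm-r+1$. Let $v$ be one more variable, and let $W_a$ be the hypersurface with generic point
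\[
(s,\bbe,\bet,v,v\zeta_1,\ldots,v\zeta_k).
\]
Its function field $\LL(v)$ is purely transcendental over $\QQ$, and its dimension does not depend on $a$. Suitable $\zeta_i$ and the equation of $W_a$ can be computed from $a$ by elimination.

\begin{proposition}\label{prop-obs-yes}
The hypersurface $W_a$ has a proper polynomial parametrization over $\CC$ and a complete polynomial parametrization over $\RR$. If $a\in A$, then it has a proper polynomial parametrization over $\RR$.
\end{proposition}

\begin{proof}
Suppose that the $Q_i$ have a zero over $K=\KK(\chi)$, where $\chi^e=s$. By Lemma~\ref{lem-linear} we have $K(\bbe,\bz_1,\ldots,\bz_r)=\KK(\chi,\bbe,\bet,\bw)$ with algebraically independent generators. Write $\zeta_i=N_i/N_0$ with polynomials $N_i$ in these generators, and put $v=\rho N_0$. Then
\[
(\chi,\bbe,\bet,\bw,\rho)\longmapsto(\chi^e,\bbe,\bet,\rho N_0,\ldots,\rho N_k)
\]
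is a polynomial parametrization of $W_a$ over $\KK$. It is birationally equivalent to the cover $\chi^e=s$ of $W_a$. For $e=1$ it is proper, which gives the first and the last claim. For $\KK=\RR$ and $e=3$ the cover is bijective on real points, so the parametrization is complete.
\end{proof}

For the converse we follow a polynomial curve that starts infinitesimally close to $h=0$, where the $\eta_i$ are infinitely large. Since the $\eta_i$ are polynomials along the curve, they stay large while the curve moves away from $h=0$. This forces the $q_i$ to vanish to leading order.

\begin{proposition}\label{prop-obs-no}
If a real polynomial parametrization $\Psi\colon\Af^N\to W_a$ has a real rational right inverse, then $a\in A$.
\end{proposition}

\begin{proof}
Let $\FF=\RR(s,\bbe,\bz_1,\ldots,\bz_r,v)$ be the real function field of $W_a$, and let $\val$ be the order of vanishing along $h=0$. Then $\val(s)=\val(\beta_j)=0$ and $\val(\eta_i)=-1$. The residue field is $K_0(\beta_1,\ldots,\beta_r)$, where $K_0=\RR(s,\bz_1,\ldots,\bz_r,v)$.

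By assumption, the generic point of $W_a$ equals $\Psi(\bal)$ for some $\bal\in\FF^N$. Choose $\mathbf{d}\in\RR^N$ such that the $s$-coordinate of $\Psi(\bal+\sigma\mathbf{d})$ is nonconstant in $\sigma$. The point $\Psi(\bal+\sigma\mathbf{d})$ specializes to the generic point at $\sigma=0$, so it is itself generic. It defines an $\RR$-embedding $\FF\to\FF(\sigma)$, $g\mapsto\tilde g$. The elements $\tilde s,\tilde\beta_j,\tilde\eta_i$ are polynomials in $\sigma$ with constant terms $s,\beta_j,\eta_i$.

For $\rho\in\RR$ let $\val_\rho$ be the Gauss valuation of $\FF(\sigma)$ given by
\[
\val_\rho\Bigl(\sum_jc_j\sigma^j\Bigr)=\min_j\,(\val(c_j)+j\rho).
\]
The constant term shows that $\val_\rho(\tilde\eta_i)\leq-1$ for all $\rho$. Let $\rho_0$ be the least $\rho$ for which all terms of $\tilde s,\tilde\beta_0,\ldots,\tilde\beta_r$ have nonnegative value. At $\rho_0$ these polynomials have value $0$, and one of them has a nonconstant term of value $0$. The largest exponent at which the minimum is attained is additive in products. So their product $\tilde h+1$ has a nonconstant term of value $0$ at $\rho_0$.

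Fix an irrational $\rho>\rho_0$ so close to $\rho_0$ that this term has value less than $1$. Then
\[
\val_\rho(\tilde h\,\tilde\eta_i)<0\qquad(1\leq i\leq r).
\]
As $\rho$ is irrational, every nonzero polynomial has a unique term of least value. Hence $\val_\rho$ has the same residue field as $\val$. As $\rho>\rho_0$, the residues of $\tilde s,\tilde\beta_1,\ldots,\tilde\beta_r$ are $s,\beta_1,\ldots,\beta_r$.

Let $c$ be an element of least value among $1$ and the entries of $\tilde\bz_1,\ldots,\tilde\bz_r$. Apply the embedding to the identity $q_i=\ell(\bz_i)/(h\eta_i)$ and divide by $c^2$. The right side then has positive value. Taking residues, we obtain
\begin{equation}\label{eq-residue}
g_0^2+\sum_{j=1}^r\beta_jQ_i(s;\mathbf{g}_j)=0\qquad(1\leq i\leq r)
\end{equation}
for a nonzero vector $(g_0,\mathbf{g}_1,\ldots,\mathbf{g}_r)$ over $K_0(\beta_1,\ldots,\beta_r)$. We may assume that its entries lie in $K_0[\beta_1,\ldots,\beta_r]$.

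For each nonzero block of this vector, let $M_j$ be the lexicographically largest monomial that occurs in it. The monomials $M_0^2$ and $\beta_jM_j^2$ are pairwise distinct, because their exponents differ modulo $2$. Consider the coefficient of the largest of them in~\eqref{eq-residue}. The largest cannot be $M_0^2$, whose coefficient would be a nonzero square. So it is $\beta_jM_j^2$ for some $j\geq1$, and the coefficient vector of $M_j$ in $\mathbf{g}_j$ is a zero of all $Q_i$ over $K_0$. Since $K_0$ is purely transcendental over $\RR(s)$, we can specialize it to a zero over $\RR(s)$. Thus $a\in A$.
\end{proof}

\begin{theorem}\label{thm-observable}
There is an integer $n$ such that no algorithm decides whether an IO-equation of order $n$ over $\QQ$ has an observable real polynomial realization. This remains true for equations that have an observable rational realization over $\QQ$, an observable polynomial realization over $\CC$, and a complete real polynomial realization.
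\end{theorem}

\begin{proof}
By Lemma~\ref{lem-transfer}(1), the rationality of $W_a$ over $\QQ$ and Proposition~\ref{prop-obs-yes}, the equation $F_{W_a}$ has the three listed realizations. If $a\in A$, it also has an observable real polynomial one. If $a\notin A$, it has none, by Lemma~\ref{lem-transfer}(2) and Proposition~\ref{prop-obs-no}.
\end{proof}

\section{Real Realizations}\label{sec-real}

\begin{problem}
Given an IO-equation over $\QQ$, decide whether it has a complete real polynomial realization, with any number of states.
\end{problem}

The equations of Section~\ref{sec-obs} all have such a realization, so we need a different construction. We first solve the corresponding problem for open semialgebraic sets.

\subsection{Polynomial images of Euclidean spaces}

The following criterion turns a family of polynomial rays, only some of which stay in $\Sa$, into a polynomial map onto $\Sa$.

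\begin{lemma}\label{lem-rays}
Let $\Sa\subseteq\RR^d$ be a nonempty open semialgebraic set. Let $\Gamma\colon\RR^M\times\RR\to\RR^d$ be a polynomial map and $H$ a positive polynomial on $\RR^M$ such that:
\begin{enumerate}
\item $\Gamma(\bc,\sigma)\in\Sa$ for all $\bc\in\RR^M$ and all $\sigma\geq H(\bc)$;
\item every point of $\Sa$ equals $\Gamma(\bc,0)$ for some $\bc$ with $\Gamma(\bc,\sigma)\in\Sa$ for all $\sigma\geq0$.
\end{enumerate}
Then $\Sa$ is the image of a polynomial map $\RR^{2M}\to\RR^d$.
\end{lemma}

\begin{proof}
Let $U$ be the semialgebraic set of all $\bc$ with $\Gamma(\bc,\sigma)\in\Sa$ for every $\sigma\geq0$. By~(1), a point $\bc$ lies in $U$ if and only if $\Gamma(\bc,\kappa H(\bc))\in\Sa$ for all $\kappa\in[0,1]$. Since $[0,1]$ is compact, $U$ is open. By Theorem~\ref{thm-basic} we can write $U=\bigcup_i\{g_{i1}>0,\ldots,g_{iM}>0\}$. Put
\[
\varepsilon(\bc,\be)=\prod_i\sum_{j=1}^M\bigl(g_{ij}(\bc)e_j^2-1\bigr)^2,\qquad
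\psi(\bc,\be)=\Gamma\bigl(\bc,\varepsilon(\bc,\be)H(\bc)\bigr).
\]
If $\bc\in U$, then $\psi(\bc,\be)\in\Sa$ because $\varepsilon\geq0$. If $\bc\notin U$, then every factor of $\varepsilon$ is at least $1$, and $\psi(\bc,\be)\in\Sa$ by~(1). Finally, for every $\bc\in U$ there is an $\be$ with $\varepsilon(\bc,\be)=0$. So $\psi$ maps onto $\Sa$ by~(2).
\end{proof}

We return to the forms of Proposition~\ref{prop-quadrics} and put $\Phi(s;\bz)=\sum_iQ_i(s;\bz)^2$. Let $d=2m+4$, and denote the coordinates of $\RR^d$ by $\bw=(b,\lambda,\eta_1,\eta_2,\bz)$, where now $\bz=(\bz_1,\bz_2)\in\RR^m\times\RR^m$. Define
\begin{equation}\label{eq-R}
\begin{aligned}
\phi&=\Phi(b^3+\lambda;\bz_1)+\Phi(b^3+\lambda;\bz_2), &\qquad
\omega&=b+\eta_1^2(1-\lambda^2),\\
J&=(1+b^2)^\nu\bigl(|\bz_1|^4+|\bz_2|^4\bigr), &
R&=\omega J^2-(\eta_1\eta_2\,b\,\phi)^2,
\end{aligned}
\end{equation}
where $2\nu$ bounds the degrees of $b\phi$ in $b$ and in $\lambda$. Then $R\in\ZZ[a,\bw]$. For $a\in\NN$ let $R_a$ be its specialization and let
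\[
\Sa_a=\{\bw\in\RR^d\mid R_a(\bw)>0\}.
\]
When $\eta_1,\eta_2$ are large and $b$ is bounded, the inequality keeps $\lambda$ bounded and keeps $\bz_1,\bz_2$ near the zeros of the $Q_i$, unless $b$ is close to $0$. We use two blocks so that each can hold a path inside $\Sa_a$ while the other is being changed.

For large $b$ there is no constraint on $\bz\neq0$. Indeed, $|b\phi|\leq C(1+\lambda^2)^\nu J$ for a constant $C$ depending on $a$. With $H_0=1+\eta_1^2\lambda^2+C^2\eta_1^2\eta_2^2(1+\lambda^2)^{2\nu}$ we obtain
\begin{equation}\label{eq-escape}
b\geq H_0(\lambda,\eta_1,\eta_2)\ \text{ and }\ \bz\neq0\quad\Longrightarrow\quad\bw\in\Sa_a.
\end{equation}

\begin{proposition}\label{prop-image-yes}
If $a\in A$, then $\Sa_a$ is the image of a polynomial map $\RR^{2d+4}\to\RR^d$.
\end{proposition}

\begin{proof}
Let $\bxi$ be as in Proposition~\ref{prop-quadrics}(1), and put $\bxi_\sigma=\bxi((b+\sigma)^3+\lambda)$. We apply Lemma~\ref{lem-rays} with the parameters $\bc=(\bw,\theta,\kappa)\in\RR^{d+2}$. Let $L=1+\kappa^2$ and
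\begin{align*}
\Gamma(\bc,\sigma)&=(b+\sigma,\lambda,\eta_1,\eta_2,\bz(\sigma)),\\
\bz(\sigma)&=\bz+L^2\sigma\,\bigl(\theta\bz_1,(1-\theta)\bz_2\bigr)+L^3\sigma^2\,\bigl((1-\theta)\bxi_\sigma,\theta\bxi_\sigma\bigr).
\end{align*}

The univariate polynomial $|\bxi|^2$ has a positive minimum. So $((1-\theta)\bxi_\sigma,\theta\bxi_\sigma)$ has norm at least some $\delta>0$ that is independent of $\bc$ and $\sigma$. For $\sigma\geq1$, the sum of the first two terms of $\bz(\sigma)$ has norm at most $L^3\sigma(2+|\theta|)|\bz|$. Hence $\bz(\sigma)\neq0$ as soon as also $\sigma>(2+|\theta|)|\bz|/\delta$. Together with~\eqref{eq-escape}, this gives condition~(1) of the lemma for a suitable polynomial $H$.

To check condition~(2), fix $\bw\in\Sa_a$. Then $\omega>0$. The fiber of $\Sa_a$ over $(b,\lambda,\eta_1,\eta_2)$ is defined by $g(\bz_1)+g(\bz_2)>0$, where $g$ is the quartic form
\[
g(\be)=\sqrt{\omega}\,(1+b^2)^\nu|\be|^4-|\eta_1\eta_2b|\,\Phi(b^3+\lambda;\be).
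\]
By symmetry we may assume that $g(\bz_1)>0$, and we take $\theta=1$; in the other case we would take $\theta=0$. We also have $g(\bxi_0)>0$. By homogeneity, the fiber contains the segment from $(\bz_1,\bz_2)$ to $(\bz_1,0)$ and the segment from $(\bz_1,0)$ to $(0,\bxi_0)$.

Choose $\sigma_1\geq1$ with $b+\sigma_1\geq H_0(\lambda,\eta_1,\eta_2)$. The arc
\[
(b+\sigma,\lambda,\eta_1,\eta_2,0,\bxi_\sigma),\qquad0\leq\sigma\leq\sigma_1,
\]
lies in $\Sa_a$, because $\phi=0$, $\omega>0$ and $J>0$ on it. The two segments and the arc form a compact subset of the open set $\Sa_a$.

Membership in $\Sa_a$ does not change when $\bz$ is multiplied by a positive number. So we may replace $\bz(\sigma)$ by the convex combination of
\[
(\bz_1,\bz_2),\quad(\bz_1,0),\quad(0,\bxi_\sigma)\qquad\text{with weights proportional to}\qquad1,\quad L^2\sigma,\quad L^3\sigma^2.
\]
We distinguish three ranges.
\begin{itemize}
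\item For $0\leq\sigma\leq L^{-3/2}$, the third weight is at most $L^{-1/2}$ times the second. The point is within $O(L^{-1/2})$ of the first segment.
\item For $L^{-3/2}\leq\sigma\leq L^{-1/2}$, the first weight is at most $L^{-1/2}$ times the second, and $\bxi_\sigma=\bxi_0+O(L^{-1/2})$. The point is within $O(L^{-1/2})$ of the second segment.
\item For $L^{-1/2}\leq\sigma\leq\sigma_1$, each of the first two weights is at most $L^{-1/2}$ times the third. The point is within $O(L^{-1/2})$ of the arc.
\end{itemize}
The implied constants do not depend on $\sigma$ or $L$. So for large $\kappa$ we have $\Gamma(\bc,\sigma)\in\Sa_a$ for all $\sigma\in[0,\sigma_1]$. For $\sigma\geq\sigma_1$ the same follows from~\eqref{eq-escape}, since the first block $(1+L^2\sigma)\bz_1$ of $\bz(\sigma)$ is nonzero. As $\Gamma(\bc,0)=\bw$, condition~(2) holds.
\end{proof}

\begin{proposition}\label{prop-image-no}
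Let $\psi\colon\RR^N\to\RR^d$ be a polynomial map such that $R_a\circ\psi\geq0$ and the closure of $\psi(\RR^N)$ contains $\Sa_a$. Then $a\in A$.
\end{proposition}

\begin{proof}
Fix a transcendental $\lambda_0\in(0,1)$ and a vector $\bz^*\neq0$. For every integer $k\geq1$, the point $(0,\lambda_0,k,k,\bz^*)$ lies in $\Sa_a$. Choose $\bal_k\in\RR^N$ such that $\psi(\bal_k)$ is within $1/k$ of it.

Let $\|\cdot\|$ denote the largest absolute value of a coefficient of a polynomial, or of a vector of polynomials, in $\sigma$. The $b$-component of $\psi$ is nonconstant. So there is $\mathbf{d}_k\in\RR^N$ such that in
\[
\psi(\bal_k+\sigma\mathbf{d}_k)=\bigl(b_k(\sigma),\lambda_k(\sigma),\eta_{1,k}(\sigma),\eta_{2,k}(\sigma),\bz^{[k]}(\sigma)\bigr)
\]
the polynomial $b_k$ is nonconstant. We rescale $\mathbf{d}_k$ so that $\|b_k-b_k(0)\|=1$. All these polynomials have degree at most $\deg\psi$. After passing to a subsequence, we therefore have coefficientwise limits
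\[
b_k\to\bar b,\qquad
\frac{\eta_{j,k}}{\|\eta_{j,k}\|}\to\bar\eta_j,\qquad
\frac{\bz^{[k]}}{\|\bz^{[k]}\|}\to\bar\bz=(\bar\bz_1,\bar\bz_2).
\]
Here $\bar b$ is nonconstant, and $\bar\eta_1,\bar\eta_2,\bar\bz$ are nonzero. Moreover, $\|\eta_{j,k}\|\geq|\eta_{j,k}(0)|\to\infty$.

Let $\sigma\in\RR$ be outside the finite set of zeros of $\bar\eta_1\bar\eta_2|\bar\bz|^2$. Then $|\eta_{j,k}(\sigma)|\to\infty$, and $\bz^{[k]}(\sigma)\neq0$ for large $k$. At a point with $\bz\neq0$, the inequality $R_a\geq0$ implies $\omega\geq0$. Hence
\[
\lambda_k(\sigma)^2\leq1+\frac{b_k(\sigma)}{\eta_{1,k}(\sigma)^2}\longrightarrow1.
\]
This holds for infinitely many $\sigma$, so the coefficients of the $\lambda_k$ are bounded by interpolation. Along a further subsequence, $\lambda_k$ converges to a polynomial that is bounded by $1$ on $\RR$. This polynomial is constant, and its value at $0$ is $\lambda_0$.

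For the same values of $\sigma$, write the inequality $R_a\geq0$ at $\psi(\bal_k+\sigma\mathbf{d}_k)$ as
\[
(b\phi)^2\leq\frac{1}{\eta_2^2}\Bigl(\frac{b}{\eta_1^2}+1-\lambda^2\Bigr)J^2.
\]
Both sides are homogeneous of degree $8$ in $\bz$. We divide by $\|\bz^{[k]}\|^8$ and let $k\to\infty$. The right side tends to $0$, so
\[
\bar b\cdot\bigl(\Phi(\bar b^3+\lambda_0;\bar\bz_1)+\Phi(\bar b^3+\lambda_0;\bar\bz_2)\bigr)=0
\]
at all but finitely many $\sigma$, and hence in $\RR[\sigma]$. Thus all forms $Q_i(\bar b^3+\lambda_0;\,\cdot\,)$ vanish at $\bar\bz_1$ and at $\bar\bz_2$. One of these vectors is nonzero, so $a\in A$ by Proposition~\ref{prop-quadrics}(2).
\end{proof}

The two propositions give the following theorem.

\begin{theorem}\label{thm-image}
There are an integer $d$ and a polynomial $R\in\ZZ[a,w_1,\ldots,w_d]$ such that the following are equivalent for $a\in\NN$.
\begin{enumerate}
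\item $a\in A$.
\item The set $\{R_a>0\}\subseteq\RR^d$ is a polynomial image of $\RR^{2d+4}$.
\item The set $\{R_a>0\}$ has the same closure as a polynomial image of some $\RR^N$.
\end{enumerate}
In particular, no algorithm decides whether a semialgebraic set defined over $\QQ$ is a polynomial image of a Euclidean space.
\end{theorem}

\subsection{Complete realizations}

To obtain IO-equations we replace the inequality by an equation. For a nonzero $P\in\QQ[w_1,\ldots,w_d]$ and $k\geq2$, let $C(P,k)$ be defined by
\[
v_1^2+\cdots+v_k^2-P(\bw)\,v_0^2=0.
\]
This polynomial is monic in $v_1$ and is a quadratic form of rank $k+1\geq3$ in $\bv$. So it is absolutely irreducible.

\begin{lemma}\label{lem-cone}
Let $\KK$ be $\QQ$ or $\RR$.
\begin{enumerate}
\item Let $\psi$ be the $\bw$-part of a polynomial parametrization of $C(P,k)$ over $\KK$. Then $\psi$ is dominant and $P\circ\psi\geq0$. If the parametrization is complete, then the closure of the real image of $\psi$ contains $\{P>0\}$.
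\item Let $\psi\colon\Af^N\to\Af^d$ be a dominant polynomial map over $\KK$ with $P\circ\psi\geq0$, where $N\geq2$ and $k\geq2^{N+1}$. Then $C(P,k)$ has a polynomial parametrization over $\KK$, which is complete if $\psi(\RR^N)$ contains $\{P>0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The real points with $P>0$ and $v_0\neq0$ form a dense open subset $C^\circ$ of $C(P,k)_{\rm reg}(\RR)$, and $C^\circ$ projects onto $\{P>0\}$. The $v_0$-component of a parametrization is not identically zero, so $P\circ\psi\geq0$ on a dense set and hence everywhere. This proves~(1).

For~(2), let $B_{\bal}$ be the symmetric bilinear form with $B_{\bal}(\bv,\bv)=v_1^2+\cdots+v_k^2-P(\psi(\bal))v_0^2$. By Theorem~\ref{thm-sos} there is a vector $\mathbf{V}=(V_0,\ldots,V_k)$ over $\KK[\bal]$ with $V_0\neq0$ and $B_{\bal}(\mathbf{V},\mathbf{V})=0$. Then the polynomial map
\[
(\bal,\be,\rho)\longmapsto\Bigl(\psi(\bal),\ \rho\bigl(2B_{\bal}(\mathbf{V},\be)\,\be-B_{\bal}(\be,\be)\,\mathbf{V}\bigr)\Bigr)
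\]
takes values in $C(P,k)$. Choosing $\be=\bv$, we see that its real image contains every point $(\psi(\bal),\bv)\in C^\circ$ with $\bal$ real and $B_{\bal}(\mathbf{V},\bv)\neq0$.

Every point of $C^\circ$ over $\psi(\RR^N)$ is a limit of such points. To see this, first move $\bal$ so that $V_0(\bal)\neq0$, adjusting $v_0$ accordingly. Then move $\bv$ on its nondegenerate quadratic cone off the hyperplane $B_{\bal}(\mathbf{V},\cdot)=0$. Since $\psi(\RR^N)$ contains a nonempty open subset of $\{P>0\}$, the map has Zariski dense image. The claim on completeness also follows.
\end{proof}

\begin{example}
Let $P=w^3-w$ and $W=C(P,8)$. The map $\psi=2+\alpha_1^2+\alpha_2^2$ shows that $F_W$ has a real polynomial realization. It has no complete one, because the image of a real polynomial is an interval and cannot meet both components of $\{P\geq0\}$ while staying in this set.
\end{example}

\begin{theorem}\label{thm-complete}
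There are an integer $n$ and a polynomial $F\in\QQ[a][u,\ldots,u^{(n)},y,\ldots,y^{(n)}]$ with the following properties. For every $a\in\NN$, the specialization $F_a$ is absolutely irreducible of order $n$ and has
\begin{enumerate}
\item an observable rational realization over $\QQ$,
\item an observable polynomial realization over $\CC$,
\item a real polynomial realization.
\end{enumerate}
It has a complete real polynomial realization if and only if $a\in A$. In particular, the existence of a complete real polynomial realization is undecidable.
\end{theorem}

\begin{proof}
Let $R$ be as in~\eqref{eq-R}, let $k=2^{2d+5}$, and put $W=C(R_a,k)$ and $F_a=F_W$. By Lemma~\ref{lem-transfer}, $F_a$ depends polynomially on $a$, and it suffices to prove the corresponding statements on parametrizations of $W$.

(1) The polynomial $\phi$ is nonzero and $\phi,J$ do not involve $\eta_2$. So replacing $\eta_2$ by $\hat\eta=\eta_1\eta_2b\phi/J$, and $v_i$ by $\hat v_i=v_i/(v_0J)$ for $i\geq1$, is a birational change of coordinates. The equation of $W$ becomes
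\[
\hat v_1^2+\cdots+\hat v_k^2+\hat\eta^2=b+\eta_1^2(1-\lambda^2),
\]
which can be solved for $b$. Thus $W$ is rational over $\QQ$.

(2) With $v_\pm=v_1\pm\mathrm{i}\,v_2$, the equation of $W$ reads $v_+v_-=R_av_0^2-v_3^2-\cdots-v_k^2$. Setting $v_j=v_+e_j$ for $j=0,3,\ldots,k$ and $v_-=v_+(R_ae_0^2-e_3^2-\cdots-e_k^2)$ gives a proper polynomial parametrization.

(3) Let $\psi\colon\RR^d\to\RR^d$ replace $b$ by $H_0+b^2$ and keep the other coordinates. It is dominant, and $R_a\circ\psi\geq0$ by~\eqref{eq-escape} and continuity. So Lemma~\ref{lem-cone}(2) applies.

If $a\in A$, then Proposition~\ref{prop-image-yes} and Lemma~\ref{lem-cone}(2) give a complete polynomial parametrization of $W$. Conversely, if there is one, then $a\in A$ by Lemma~\ref{lem-cone}(1) and Proposition~\ref{prop-image-no}.
\end{proof}

\begin{remark}
For $a\in A$, the number of states in our complete realization does not depend on $a$. For a given number of states and a given degree, the existence of a complete real polynomial realization is decidable by the Tarski--Seidenberg theorem. Hence the degrees needed for these realizations exceed every computable function of $a$ for infinitely many $a\in A$, although the degree of $F_a$ is bounded.
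\end{remark}

\subsection{Realizations with rational coefficients}

Over $\QQ$, the leading coefficient of a single polynomial curve already carries Diophantine information. So neither completeness nor observability has to be required.

\begin{theorem}\label{thm-Q}
From a polynomial $D_0$ with integer coefficients one can compute an IO-equation over $\QQ$ that has a real polynomial realization, and that has a polynomial realization over $\QQ$ if and only if $D_0=0$ has a rational solution.
\end{theorem}

\begin{proof}
As in the proof of Proposition~\ref{prop-quadrics}, rewrite $D_0=0$ as a system of degree at most two and make it homogeneous with $w_0$. In place of~\eqref{eq-robinson}, add the equations
\[
w_0^2=\gamma_1^2-2\gamma_2^2,\qquad\gamma_1^2=\sum_{j\geq1}w_j^2+\gamma_3^2+\gamma_4^2+\gamma_5^2+\gamma_6^2.
\]
A rational zero of the resulting quadratic forms $Q_i(\bz)$ has $w_0\neq0$. Conversely, a rational solution of $D_0=0$ extends to a zero, by Pell's equation and the four squares theorem. There is always a real zero, with $\gamma_1=\gamma_3=\sqrt2$, $\gamma_2=1$ and all other entries $0$.

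Let $m$ be the number of variables. Put $\Phi=\sum_iQ_i^2$, $P=|\bz|^6-\Phi^2$ and $W=C(P,2^{m+1})$. By Lemma~\ref{lem-transfer}, it suffices to show that for $\KK\in\{\QQ,\RR\}$ the hypersurface $W$ has a polynomial parametrization over $\KK$ if and only if the $Q_i$ have a zero over $\KK$.

Let $\bxi\in\KK^m$ be a zero. Put $\psi(\bal)=\bal+T\bxi$, where $T=L(1+|\bal|^2)$ and $L$ is a large integer. The Jacobian of $\psi$ at $0$ is the identity, so $\psi$ is dominant. We have $|\psi|\geq T|\bxi|/2$ and $Q_i(\psi)=O(T|\bal|)$, with constants independent of $L$. Hence $\Phi(\psi)=O(T^3/L)$, and $P\circ\psi>0$ for large $L$. Now apply Lemma~\ref{lem-cone}(2).

Conversely, a polynomial parametrization over $\KK$ gives a dominant $\psi$ with $P\circ\psi\geq0$, by Lemma~\ref{lem-cone}(1). Restrict $\psi$ to a line over $\KK$ on which it has degree $e\geq1$, and let $\bxi\in\KK^m$ be its leading coefficient. The coefficient of degree $8e$ of $P\circ\psi$ on this line is $-\Phi(\bxi)^2$, and there are no terms of higher degree. So $\Phi(\bxi)=0$.
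\end{proof}

\begin{remark}
The orders in Theorems~\ref{thm-observable} and~\ref{thm-complete} are large, and we have not tried to minimize them. In the realizations that we construct, all states but one are constant, that is, they are unknown parameters. Our theorems therefore say nothing about the subclass of controllable systems. They also leave open whether the existence of a polynomial realization over $\RR$ or $\CC$, with no further requirement, is decidable.
\end{remark}

\end{document}
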